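# Inexact SQCQP methods with nonmonotone line searches for convex programming: a short convergence proof and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato (2012) stated global and superlinear convergence theorems for two inexact sequential quadratically constrained quadratic programming (SQCQP) methods, applied to smooth convex programs with a Slater point. We give a short, self-contained proof for the first method, whose line search uses the maximum of recent merit values. If the iterates are bounded, the model matrices are bounded and uniformly positive definite, and the subproblem tolerances are small, then the directions tend to zero and every accumulation point is optimal. Under Kato's local assumptions the convergence is superlinear. For the second method, which takes the maximum of recent objective values only, the theorems are false as stated: it cycles on a one-dimensional example satisfying all their assumptions. Our proof covers that method when the constraint violation converges, or when its reference value is capped by that of the first method.

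*AMS 2010 Mathematics Subject Classification.* 65K05, 90C30, 90C55.

*Key words and phrases.* Convex programming, SQCQP method, nonmonotone line search, exact penalty function, global and superlinear convergence.

## §1. Introduction

Let $f,g_1,\dots,g_m:\mathbf R^n\to\mathbf R$ be convex functions of class $C^2$. This paper concerns the problem

$$
\min\ f(x)\quad\text{s.t.}\quad g_i(x)\le0\quad(i=1,\dots,m),\tag{1.1}
$$

and iterations $x_{k+1}=x_k+\alpha_kd_k$ for solving it. In an SQCQP method, $d_k$ is computed from quadratic models of the objective and the constraints, and $\alpha_k$ from a line search on a penalty function.

Fukushima, Luo and Tseng [6] kept the subproblem feasible by using a Slater point to switch between linear and quadratic constraint models. Solodov [12] simplified the method and its analysis by changing to a subproblem with a slack variable. Kato, Narushima and Yabe [11] retained the subproblem of [6] and allowed it to be solved inexactly. Kato [10] combined their method with nonmonotone line searches based on Dai [1] and Dai and Schittkowski [2]. This gave two algorithms, NISQCQP1 and NISQCQP2, whose global and superlinear convergence is asserted in Theorems 3 and 4 of [10]. The argument there has five lemmas and relies on Lemmas 3.1–3.3, 3.5, 3.6, 4.1, 4.2 and Theorem 4.3 of [11]. (Our description of [11] follows [10].)

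The max-type line search is due to Grippo, Lampariello and Lucidi [8]. The usual proof that its steps tend to zero runs an induction backwards through the stored iterates; see Jia and Wang [9, Proposition 4.1] for a recent version. Grapiglia and Sachs [7] gave a short analysis of a general class of rules. For the max-type rule it takes the convergence of the function values from earlier work and yields a $\liminf$ statement. These three papers do not assume convexity.

In this paper, we prove Theorems 3 and 4 of [10] for NISQCQP1 from first principles, omitting two of the five global assumptions. Two devices shorten the proof.

1. One inequality for the Lagrangian of the subproblem is evaluated at two points. The first evaluation bounds the directions and multipliers. The second gives a test from which finite backtracking, a lower bound on the steps and acceptance of the unit step all follow. No directional derivative is needed.
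2. Nonmonotonicity is handled by taking one upper limit. By convexity, the *upper* limit of the merit values turns out to be the *minimum* of the merit function. We need no induction, no monotonicity of the reference values, and no eventual constancy of the penalty parameter. We obtain $d_k\to0$, which the local analysis uses, whereas Lemma 5 of [10] states only $\liminf\|d_k\|=0$.

The other ingredients are known, and we reprove them. Lemma 1 is a quantitative form of the feasibility lemma of [6]. Bounding multipliers by a Slater point is standard, and so is the convex model of an exact penalty function [5]. The rate comes from the classical nonsingularity of the KKT Jacobian [4] and a residual estimate of inexact Newton type [3].

For NISQCQP2 we do not prove the theorems as printed, because they are false. We give a counterexample and prove corrected statements. Under the global assumptions, all accumulation points of that algorithm are optimal if and only if the constraint violation converges.

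Section 2 states the algorithms and assumptions, Section 3 contains the proof, and Section 4 treats NISQCQP2. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the 1-norm.

## §2. Inexact SQCQP method with nonmonotone line searches

In this section, we recall the setting of [10]. Fix a Slater point $\bar x$, so that $b_i:=-g_i(\bar x)>0$ for all $i$, and let $b=\min_ib_i$. Define

$$
L(x,\lambda)=f(x)+\sum_{i=1}^m\lambda_ig_i(x),\qquad p(x)=\max\{0,g_1(x),\dots,g_m(x)\},\qquad\theta_r=f+rp .
$$

A pair $(x,\lambda)$ is a *KKT point* if $\nabla_xL(x,\lambda)=0$ and $\lambda_ig_i(x)=0$, $g_i(x)\le0$, $\lambda_i\ge0$ for all $i$. By convexity, $x$ then minimizes $L(\cdot,\lambda)$ and solves (1.1).

The subproblem at $x_k$ is to minimize $q_{k,0}(v)$ subject to $q_{k,i}(v)\le0$ $(i=1,\dots,m)$, where

$$
\begin{aligned}
q_{k,0}(v)&=f(x_k)+\nabla f(x_k)^Tv+\tfrac12v^TB_kv,\\
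q_{k,i}(v)&=g_i(x_k)+\nabla g_i(x_k)^Tv+\tfrac12(\gamma_k)_i\,v^T\nabla^2g_i(x_k)v .
\end{aligned}
$$

Here $B_k$ is symmetric positive definite, and $\gamma_k\in\{0,1\}^m$ is chosen by the following rule of [6], with constants $0\le\phi<\psi<1$.

**Algorithm Gamma**

**Step 1.** Put $c_{k,i}=g_i(x_k)+\psi b_i$, $\ \kappa_{k,i}=(\bar x-x_k)^T\nabla^2g_i(x_k)(\bar x-x_k)$ and $J_k=\{i\mid g_i(x_k)\ge-\phi b_i\}$. Compute

$$
(s_1)_k=\max_{i:\,g_i(x_k)>0}\frac{g_i(x_k)}{c_{k,i}},\qquad
(s_2)_k=\min\Big\{1,\ \min_{i\in J_k}\frac{c_{k,i}}{\kappa_{k,i}}\Big\},
$$

$$
(s_3)_k=\min\Big\{(s_2)_k,\ \min_{i\notin J_k}\frac{2(\psi-\phi)b_i}{\kappa_{k,i}}\Big\}.
$$

An empty maximum is $-\infty$. An empty minimum, or a fraction with zero denominator, is $+\infty$.

**Step 2.** Distinguish three cases.

- (a) If $(s_2)_k\le2(s_1)_k$, set $(\gamma_k)_i=0$ for all $i$.
- (b) If $(s_3)_k\le2(s_1)_k<(s_2)_k$, set $(\gamma_k)_i=1$ for $i\in J_k$ and $(\gamma_k)_i=0$ otherwise.
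- (c) If $2(s_1)_k<(s_3)_k$, set $(\gamma_k)_i=1$ for all $i$.

For a multiplier $\lambda_{k+1}\ge0$, let

$$
\ell_k=q_{k,0}+\sum_{i=1}^m(\lambda_{k+1})_i\,q_{k,i},\qquad H_k=\nabla^2\ell_k,\qquad G_k=\tfrac12(B_k+H_k).
$$

Then $H_k\succeq G_k\succeq B_k$ and $\nabla\ell_k(d)=\nabla_xL(x_k,\lambda_{k+1})+H_kd$. In this notation, the inexact optimality conditions (2.3)–(2.6) of [10] read

$$
\|\nabla\ell_k(d_k)\|\le\varepsilon_1\|d_k\|,\tag{2.1}
$$

$$
|(\lambda_{k+1})_i\,q_{k,i}(d_k)|\le\varepsilon_2\|d_k\|^2,\quad q_{k,i}(d_k)\le0,\quad(\lambda_{k+1})_i\ge0\qquad(i=1,\dots,m).\tag{2.2}
$$

**Algorithm NISQCQP**

**Step 0.** Choose $x_0$, $r_{-1}>0$, $\omega>0$, $\varepsilon_1,\varepsilon_2\ge0$, $\nu\in(0,1/2)$ and $\tau\in(0,1)$. Set $k=0$.

**Step 1.** Compute $\gamma_k$ by Algorithm Gamma.

**Step 2.** Choose $B_k$, and find $(d_k,\lambda_{k+1})$ satisfying (2.1) and (2.2).

**Step 3.** Set $r_k=\max\{r_{k-1},\|\lambda_{k+1}\|_1+\omega\}$.

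**Step 4.** Choose a reference value $R_k\ge\theta_{r_k}(x_k)$. Let $\alpha_k$ be the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ with

$$
\theta_{r_k}(x_k+\alpha d_k)\le R_k-\nu\alpha\,d_k^TG_kd_k.\tag{2.3}
$$

**Step 5.** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

The theorems concern infinite sequences, so we have left out the stopping test $\|d_k\|\le\varepsilon$. Fix an integer $\bar M\ge1$ and let $M(k)=\min\{k,\bar M\}$. Algorithms NISQCQP1 and NISQCQP2 use, respectively,

$$
R_k^{N1}=\max_{0\le j\le M(k)}\theta_{r_k}(x_{k-j}),\qquad
R_k^{N2}=\max_{0\le j\le M(k)}f(x_{k-j})+r_kp(x_k).
$$

**Assumption Global**

- (G1) There are $\vartheta_1,\vartheta_2>0$ with $\vartheta_1I\preceq B_k\preceq\vartheta_2I$ for all $k$.
- (G2) $\delta:=(\tfrac12-\nu)\vartheta_1-\varepsilon_1-m\varepsilon_2>0$.
- (G3) The sequence $\{x_k\}$ is bounded.

In [10] it is also assumed that $\{d_k\}$ is bounded (G4) and that the Hessians are Lipschitz continuous on a bounded convex set containing all $x_k$ and $x_k+d_k$ (G5). We use neither.

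**Assumption Local**

- (L1) Problem (1.1) has exactly one solution $x_*$. Let $\lambda_*$ be a multiplier for it, and let $A=\{i\mid g_i(x_*)=0\}$.
- (L2) The vectors $\nabla g_i(x_*)$, $i\in A$, are linearly independent.
- (L3) $v^T\nabla_x^2L(x_*,\lambda_*)v>0$ for every $v\ne0$ orthogonal to these vectors.
- (L4) $(\lambda_*)_i>0$ for $i\in A$.
- (L5) $\nabla\ell_k(d_k)=o(\|d_k\|)$.
- (L6) $\{\nabla^2f(x_k)-B_k\}d_k=o(\|d_k\|)$.

## §3. Convergence of the method

Throughout this section, the sequences are generated by Algorithm NISQCQP and Assumption Global holds.

Expand the quadratic function $\ell_k$ about $d_k$. By (2.2), $\ell_k(d_k)\ge q_{k,0}(d_k)-m\varepsilon_2\|d_k\|^2$. Together with (2.1), this gives, for every $v\in\mathbf R^n$,

$$
q_{k,0}(d_k)+\tfrac12(v-d_k)^TH_k(v-d_k)\le\ell_k(v)+\varepsilon_1\|d_k\|\,\|v-d_k\|+m\varepsilon_2\|d_k\|^2.\tag{3.1}
$$

We shall use (3.1) at a strictly feasible point of the subproblem and at $v=0$. The first lemma supplies the former point.

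**Lemma 1.** *Let $t_k=1,\ (s_2)_k,\ (s_3)_k$ in cases* (a), (b), (c), *respectively, and put $v_k=t_k(\bar x-x_k)$. Then*

$$
q_{k,i}(v_k)\le-(1-\psi)t_kb_i\qquad(i=1,\dots,m).\tag{3.2}
$$

*Moreover, there is $\sigma>0$ with $\sigma\le(s_3)_k\le t_k\le1$ for all $k$.*

*Proof.* The numerators in $(s_2)_k$ and $(s_3)_k$ are at least $(\psi-\phi)b$, and the denominators are bounded by (G3). This gives $\sigma$.

Now drop the index $k$ and write $g_i$ for $g_i(x_k)$. Convexity gives $\nabla g_i(x_k)^T(\bar x-x_k)\le-b_i-g_i$, so

$$
q_i(v)+(1-\psi)tb_i\le E_i:=g_i-tc_i+\tfrac12\gamma_it^2\kappa_i .
$$

In case (a), $E_i=-\psi b_i<0$. In cases (b) and (c) we have $2s_1<t\le s_2$, and there are two possibilities.

- If $i\in J$, then $c_i>0$ and $t\kappa_i\le c_i$. Hence $E_i\le g_i-\frac12tc_i\le0$, because either $g_i\le0$ or $g_i\le s_1c_i$.
- If $i\notin J$, then $g_i<0$ and $\gamma_it\kappa_i\le2(\psi-\phi)b_i$. Hence $E_i\le(1-t)g_i-t\phi b_i\le0$. □

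The choice $v=v_k$ in (3.1) bounds the directions and multipliers together.

**Lemma 2.** *The sequences $\{d_k\}$ and $\{\lambda_{k+1}\}$ are bounded, and $\{r_k\}$ is nondecreasing with a finite limit $r_*$.*

*Proof.* Put $v=v_k$ in (3.1), discard the nonnegative term containing $H_k$, and use (3.2). Since $v_k$, $\nabla f(x_k)$ and $B_k$ are bounded, we obtain

$$
(1-\psi)\sigma b\,\|\lambda_{k+1}\|_1+\big(\tfrac12\vartheta_1-\varepsilon_1-m\varepsilon_2\big)\|d_k\|^2\le C_1(1+\|d_k\|)
$$

with $C_1$ independent of $k$. Both coefficients on the left are positive. So $\{d_k\}$ is bounded, and then so is $\{\lambda_{k+1}\}$. The last claim follows from Step 3. □

The choice $v=0$ controls the line search. Define the convex model of the merit function

$$
\Theta_k(v)=q_{k,0}(v)+r_k\max\{0,q_{k,1}(v),\dots,q_{k,m}(v)\}.
$$

**Lemma 3.** *A number $\alpha\in(0,1]$ satisfies* (2.3) *whenever*

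$$
\theta_{r_k}(x_k+\alpha d_k)-\Theta_k(\alpha d_k)\le\delta\alpha\|d_k\|^2.\tag{3.3}
$$

*Consequently, there is $\alpha_*>0$ with $\alpha_k\ge\alpha_*$ for all $k$.*

*Proof.* We have $\Theta_k(d_k)=q_{k,0}(d_k)$ by (2.2), and $\ell_k(0)\le\theta_{r_k}(x_k)=\Theta_k(0)$ by Step 3. Thus (3.1) with $v=0$ and $H_k\succeq G_k\succeq\vartheta_1I$ give

$$
\Theta_k(d_k)-\Theta_k(0)\le-\tfrac12d_k^TH_kd_k+(\varepsilon_1+m\varepsilon_2)\|d_k\|^2\le-\nu d_k^TG_kd_k-\delta\|d_k\|^2 .
$$

Since $\Theta_k$ is convex and $\Theta_k(0)\le R_k$,

$$
\Theta_k(\alpha d_k)\le R_k-\nu\alpha\,d_k^TG_kd_k-\delta\alpha\|d_k\|^2 .
$$

Adding (3.3) yields (2.3).

Next, for every $v$,

$$
\theta_{r_k}(x_k+v)-\Theta_k(v)\le|f(x_k+v)-q_{k,0}(v)|+r_*\max_i|g_i(x_k+v)-q_{k,i}(v)|.\tag{3.4}
$$

By (G3) and Lemma 2, all segments $[x_k,x_k+d_k]$ lie in one closed ball. By Taylor's theorem and (G1), the right side of (3.4) at $v=\alpha d_k$ is at most $C_2\alpha^2\|d_k\|^2$, with $C_2>0$ independent of $k$ and $\alpha$. Hence (3.3) holds when $\alpha\le\delta/C_2$, and we may take $\alpha_*=\min\{1,\tau\delta/C_2\}$. □

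**Remark 1.** Applied at a single iteration, these arguments also show that the algorithm is well defined. By (3.2), the strongly convex subproblem is strictly feasible. It therefore has a KKT pair, which satisfies (2.1) and (2.2). The proof of Lemma 3 shows that Step 4 is finite.

We can now prove global convergence. Condition (R1) below holds for NISQCQP1, so the theorem contains Theorem 3 of [10] for that algorithm. Reference values of the form allowed by (R1) also appear in [7].

**Theorem 1.** *Suppose that Assumption Global and one of the following conditions hold:*

- (R1) *$R_k\le R_k^{N1}$ for all $k$;*
- (R2) *$R_k=R_k^{N2}$ for all $k$, and $\{p(x_k)\}$ converges.*

*Then $d_k\to0$, the sequence $\{(x_k,\lambda_{k+1})\}$ is bounded, and each of its accumulation points is a KKT point of* (1.1).

*Proof.* Boundedness follows from (G3) and Lemma 2. The matrices $H_k$ are bounded too. Passing to the limit in (2.1) and (2.2) therefore shows:

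$(*)$ If $d_k\to0$ and $(x_k,\lambda_{k+1})\to(\hat x,\hat\lambda)$ along a subsequence, then $(\hat x,\hat\lambda)$ is a KKT point.

It remains to prove $d_k\to0$. Put $\theta=\theta_{r_*}$ and $\bar\theta=\limsup_k\theta(x_k)$, which is finite. We have

$$
\limsup_kR_k\le\bar\theta.\tag{3.5}
$$

Indeed, (R1) gives $R_k\le\max_{0\le j\le M(k)}\theta(x_{k-j})$, while (R2) gives $\limsup R_k\le\limsup f(x_k)+r_*\lim p(x_k)=\bar\theta$. Also, $\theta(x_{k+1})-\theta_{r_k}(x_{k+1})=(r_*-r_k)p(x_{k+1})\to0$. So (2.3), (3.5) and Lemma 3 imply

$$
\limsup_k\big\{\theta(x_{k+1})+\nu\alpha_*\vartheta_1\|d_k\|^2\big\}\le\bar\theta.\tag{3.6}
$$

Choose a subsequence along which $\theta(x_{k+1})\to\bar\theta$ and $(x_k,\lambda_{k+1})\to(\hat x,\hat\lambda)$. Along it, (3.6) forces $d_k\to0$, and hence $x_{k+1}\to\hat x$. By $(*)$, $(\hat x,\hat\lambda)$ is a KKT point, and $\bar\theta=\theta(\hat x)=f(\hat x)$. Since $\|\hat\lambda\|_1\le r_*$, every $x\in\mathbf R^n$ satisfies

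$$
\theta(x)\ge L(x,\hat\lambda)\ge L(\hat x,\hat\lambda)=f(\hat x)=\bar\theta .
$$

In particular, $\theta(x_{k+1})\ge\bar\theta$ for all $k$. Now (3.6) gives $d_k\to0$ along the whole sequence. □

The next theorem contains Theorem 4 of [10] for NISQCQP1.

**Theorem 2.** *Under the hypotheses of Theorem 1, the following hold.*

(i) *$(\gamma_k)_i=1$ for all $i$ and all large $k$.*

(ii) *If* (L6) *holds, then $\alpha_k=1$ for all large $k$.*

(iii) *If Assumption Local holds, then $x_k\to x_*$ and $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$.*

*Proof.* (i) Theorem 1 gives $p(x_k)\to0$. Hence $2(s_1)_k\le2p(x_k)/(\psi b)<\sigma\le(s_3)_k$ for large $k$, which is case (c).

(ii) The Hessians are uniformly continuous on bounded sets, and $d_k\to0$. By (i), (L6) and Taylor's theorem, the right side of (3.4) at $v=d_k$ is $o(\|d_k\|^2)$. Thus $\alpha=1$ satisfies (3.3) for large $k$.

(iii) By (L1) and (L2), $z_*=(x_*,\lambda_*)$ is the only KKT point. So $z_k:=(x_k,\lambda_k)\to z_*$ by Theorem 1. The $C^1$ map

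$$
\Phi(x,\lambda)=\big(\nabla_xL(x,\lambda),\ \lambda_1g_1(x),\dots,\lambda_mg_m(x)\big)
$$

vanishes at $z_*$, and its Jacobian there is nonsingular. To see this, let $\Phi'(z_*)(v,\mu)=0$, that is,

$$
\nabla_x^2L(z_*)v+\sum_i\mu_i\nabla g_i(x_*)=0,\qquad(\lambda_*)_i\nabla g_i(x_*)^Tv+\mu_ig_i(x_*)=0\quad(i=1,\dots,m).
$$

The second group of equations and (L4) give $\nabla g_i(x_*)^Tv=0$ for $i\in A$ and $\mu_i=0$ for $i\notin A$. The first equation then gives $v^T\nabla_x^2L(z_*)v=0$. So $v=0$ by (L3), and $\mu=0$ by (L2). It follows that $\|z_{k+1}-z_*\|=O(\|\Phi(z_{k+1})\|)$.

For large $k$, we have $x_{k+1}=x_k+d_k$ by (ii). Taylor's theorem, (i), (L5), (L6) and (2.2) give

$$
\begin{aligned}
\nabla_xL(z_{k+1})&=\nabla\ell_k(d_k)+\{\nabla^2f(x_k)-B_k\}d_k+o(\|d_k\|)=o(\|d_k\|),\\
(\lambda_{k+1})_i\,g_i(x_{k+1})&=(\lambda_{k+1})_i\,q_{k,i}(d_k)+o(\|d_k\|^2)=O(\|d_k\|^2).
\end{aligned}
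$$

Therefore $\|x_{k+1}-x_*\|=o(\|d_k\|)$. Since $\|d_k\|\le\|x_{k+1}-x_*\|+\|x_k-x_*\|$, the claim follows. □

## §4. A counterexample for Algorithm NISQCQP2

The analysis of NISQCQP2 in [10] uses $R_k^{N2}\le R_k^{N1}$, in the last step of its formula (3.10). This inequality can fail, because $R_k^{N2}$ may add the objective value of one iterate to the penalty of another. The next result shows that the conclusions fail with it.

**Proposition 1.** *For every $\bar M\ge1$, there is a run of NISQCQP2 with $n=m=1$ that satisfies* (G1)–(G5) *and* (L1)–(L6) *and has no optimal accumulation point. In this run, $\gamma_k=0$ for all odd $k$ and $\alpha_k<1$ for all even $k$.*

*Proof.* Let $h(x)=|x|$ for $|x|\ge1$ and $h(x)=(3+6x^2-x^4)/8$ for $|x|\le1$. Then $h$ is convex and $C^2$, and $h''(x)=\frac32\max\{0,1-x^2\}$ is Lipschitz continuous. Put

$$
f(x)=\tfrac12x^2+4h(x),\qquad g(x)=\tfrac12\big(x+h(x)\big)-1 .
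$$

Thus $g(x)=-1$ for $x\le-1$ and $g(x)=x-1$ for $x\ge1$. The function $f$ is even and strongly convex, and $g(0)=-13/16$. Hence $x_*=0$ and $\lambda_*=0$, and (L1)–(L4) hold. Choose

$$
x_0=-4,\quad\bar x=-1,\quad B_k=1,\quad r_{-1}=6,\quad\omega=5,
$$

$$
\nu=0.15,\quad\tau=\psi=0.75,\quad\phi=0.5,\quad\varepsilon_1=\varepsilon_2=0.1 .
$$

Then (G1) and (G2) hold. We show by induction that $x_k=-4$ for even $k$ and $x_k=2$ for odd $k$.

At both points, $f''=1=B_k$ and $g''=0$. Take $d_k=-f'(x_k)$ and $\lambda_{k+1}=0$. At $-4$ this gives $d_k=8$ and $q_{k,1}(d_k)=-1$. At $2$ it gives $d_k=-6$ and $q_{k,1}(d_k)=-5$. So the subproblem is solved exactly, $G_k=1$ and $r_k=6$.

Since $f(-4)=24$, $f(2)=10$, $p(-4)=0$ and $p(2)=1$, we have $R_k^{N2}=24$ for even $k$ and $R_k^{N2}=30$ for odd $k$. The line search runs as follows.

| $x_k$ | $\alpha$ | $x_k+\alpha d_k$ | left side of (2.3) | right side of (2.3) | result |
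|---|---|---|---|---|---|
| $-4$ | $1$ | $4$ | $42$ | $24-9.6=14.4$ | rejected |
| $-4$ | $3/4$ | $2$ | $16$ | $24-7.2=16.8$ | accepted |
| $2$ | $1$ | $-4$ | $24$ | $30-5.4=24.6$ | accepted |

This completes the induction. Conditions (G3)–(G5) hold, and the left sides of (L5) and (L6) are identically zero. Neither $-4$ nor $2$ is optimal, and $\alpha_k=3/4$ for even $k$. For odd $k$ we have $(s_1)_k=4/7$ and $(s_2)_k=1$, so case (a) applies and $\gamma_k=0$. □

Thus Theorem 3 of [10] and all three parts of its Theorem 4 fail for NISQCQP2. The following statements take their place.

**Corollary 1.** *Suppose that Assumption Global holds.*

(i) *With the capped reference value $R_k=\min\{R_k^{N1},R_k^{N2}\}$, the conclusions of Theorems 1 and 2 hold.*

(ii) *For NISQCQP2 itself, all accumulation points of $\{x_k\}$ are optimal if and only if $\{p(x_k)\}$ converges. In that case the conclusions of Theorems 1 and 2 hold. This is always the case when all $g_i$ are affine.*

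*Proof.* (i) The capped value is at least $\theta_{r_k}(x_k)$ and satisfies (R1).

(ii) If $\{p(x_k)\}$ converges, then (R2) holds. Conversely, if all accumulation points of the bounded sequence $\{x_k\}$ are optimal, then $p(x_k)\to0$. For affine constraints, (2.2) gives $p(x_{k+1})\le(1-\alpha_k)p(x_k)$, so $\{p(x_k)\}$ converges. □

## §5. Concluding remarks

We have proved the convergence theorems of [10] for NISQCQP1 without assumptions (G4) and (G5). For NISQCQP2 we have shown that they need an additional hypothesis or a safeguard.

Apart from $R_k\ge\theta_{r_k}(x_k)$, the proof uses the reference values only through (3.5). It therefore also covers the max-type rule with unbounded memory, provided that $k-M(k)\to\infty$. Convexity is essential to our upper-limit argument, since it makes a KKT point a global minimizer of the merit function. For nonconvex problems the argument does not replace the induction of [8].
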